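# The price of backtracking in importance-sampled SGD: tight bounds on the number of gradients per example

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic gradient; Importance sampling; Line-search; Oracle complexity

## Abstract

When a stochastic Armijo line-search backtracks, it overrides the importance weight of the sampled example and the update becomes biased. We ask whether a better use of the same information could avoid this loss.

Consider finite sums of $\mu$-strongly convex functions with mean smoothness $\kappa\mu$ and gradient variance $\sigma^2$ at the solution. For methods that examine $N$ examples, at most half of the data, and compute at most $b$ gradients of each, we prove that the minimax squared error is of order $(\sigma^2/\mu^2)\min\{1,(1+\kappa/b^2)/N\}$, even when function values are free. Armijo backtracking from a decreasing initial step-size is therefore optimal for $b=1$, although it loses a factor $\kappa$ against the statistical limit. A multi-gradient form of the Armijo test attains the bound for every $b$. Without a cap on $b$, it uses no Lipschitz constant and an optimal total number of gradients, even in comparison with methods that know all the constants.

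## 1. Introduction

We study the finite-sum problem

$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where each $f_i$ is $\mu$-strongly convex and $L_i$-smooth, as in $\ell_2$-regularized learning with a smooth convex loss. Let $w^\star$ be the minimizer, let $L$ bound the mean of the $L_i$, and let $\sigma^2$ bound the mean of $\|\nabla f_i(w^\star)\|^2$. We write $\kappa=L/\mu$. The $L_i$ are unknown, and the largest can be of order $nL$.

Stochastic Gradient Descent (SGD) performs the update

$$w_{k+1}=w_k-\eta_k\nabla f_{i_k}(w_k).\tag{2}$$

If the $L_i$ are known, importance sampling reaches the squared error $\varepsilon\sigma^2/\mu^2$ in $O(\kappa+1/\varepsilon)$ iterations, up to a logarithm [1]. Adaptive samplers use observed gradients in place of the constants [2–4]. Camellini, Crisci, De Magistris and Franchini [5] combine one of them, SGD-AIS [2], with a stochastic Armijo line-search. Their bound on the optimality gap does not tend to zero.

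The two ingredients of [5] act on the same scalar. The sampler sets $\eta_k$ so that (2) is unbiased, and the line-search discards this value whenever it backtracks. This suggests the following question.

> *Is the resulting error a defect of the Armijo rule, or must every method with one gradient and a line-search per example pay it? If it must, how many more gradients of an example are needed to remove it?*

The bias of particular rules is known. Stochastic line-search converges under interpolation [6], but otherwise it can miss the solution even when the accepted step is damped [7]. The same holds for the Polyak step [8]. Variants with non-increasing step-sizes converge at the rate $O(N^{-1/2})$, with constants depending on $\max_iL_i$ [8,9].

Reusing an example is also an established idea. It appears in importance-aware updates [10] and in data echoing [11]. The stochastic proximal point method has an error independent of smoothness [12], and its subproblems can be solved by an accelerated method when a smoothness constant is given [13].

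As for lower bounds, those of [14] concern a common smoothness constant and the total number of calls. In [15], one query per sample is compared with full access to the sample, under a uniform variance bound. To our knowledge, the dependence on the number of gradients per example has not been determined in the present setting.

**First contribution.** Consider arbitrary randomized methods that start within $\sigma/\mu$ of $w^\star$, examine $N\le n/2$ components, and compute at most $b$ gradients of each, in any order. Theorem 2 shows that their minimax squared error is, up to absolute constants,

$$\frac{\sigma^2}{\mu^2}\min\Big\{1,\ \frac{1+\kappa/b^2}{N}\Big\}.\tag{3}$$

The minimax optimality gap is $L$ times (3). For $b=1$ the condition number thus multiplies the statistical error, and no use of momentum, mini-batches or function values removes it. The algorithm of [5], with a decreasing initial step-size, attains this value. Removing the factor takes $b$ of order $\sqrt\kappa$.

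**Second contribution.** We extend the Armijo test so that, after a failure, the direction is refined and the weighted step-size is kept. This attains (3) for every $b$. With $b=\infty$, it reaches the error $\varepsilon\sigma^2/\mu^2$ with $O(1/\varepsilon+\sqrt{\kappa/\varepsilon})$ gradients and no knowledge of the $L_i$. For strongly convex components this improves on [1]. Theorem 3 gives the optimal count for every list $L_1,\dots,L_n$ when $\varepsilon\ge1/n$, and shows that knowing the list does not help.

Section 2 recalls the method of [5], and Section 3 presents the variant. Section 4 proves the upper bounds and Section 5 the matching lower bounds. Section 6 concludes.

## 2. Adaptive Importance Sampling with line-search

SGD-AIS stores in $\pi_i^k$ the most recently observed gradient norm of $f_i$, and draws $i_k$ from

$$p_i^k=\alpha_k\frac{\pi_i^k}{\sum_j\pi_j^k}+\frac{1-\alpha_k}{n},\qquad \alpha_k\le\bar\alpha<1.\tag{4}$$

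We absorb the importance weight into the step-size. Algorithm 2 of [5] then starts from $\eta=\eta_{\max}/(np^k_{i_k})$ and multiplies $\eta$ by $\beta\in(0,1)$ until

$$f\big(w-\eta\nabla f(w)\big)\le f(w)-\gamma\eta\|\nabla f(w)\|^2\tag{5}$$

holds for $f=f_{i_k}$ and $w=w_k$. The experiments in [5] use $\gamma=0.95$.

Suppose that $f_i$ has Hessian $L_iI$ and $\nabla f_i(w)\neq0$. Then (5) reads $\eta\le2(1-\gamma)/L_i$. After any backtracking, the accepted step lies within a factor $\beta$ of this threshold, whatever $p_i^k$ is. Components with large $L_i$ therefore receive less than their share of the total step.

## 3. Proposed SGD-AIS variant

### 3.1. An Armijo condition with several gradients

**Definition 1.** A pair $(\eta,g)$ with $\eta>0$ is *acceptable* for a convex function $f$ at $w$ if there are an affine function $\ell\le f$ with gradient $g$ and a point $z$ such that

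$$f(z)+\frac{\|z-w\|^2}{4\eta}\le\ell(w)-\frac\eta2\|g\|^2.\tag{6}$$

When $\ell$ is the tangent at $w$ and $z=w-\eta g$, condition (6) is exactly (5) with $\gamma=3/4$. In general it is a relative-error test for a proximal step, in the spirit of [16]. Algorithm 1 tries to satisfy it at the requested step-size by averaging tangents. Its inner loop is the accelerated method of similar triangles [17].

**Algorithm 1** Line-search with at most $b$ gradients

**Require:** $f$; $w$; requested step $\tau>0$; $b\in\{1,2,\dots,\infty\}$; $\gamma\in[0.75,0.95]$; $\beta\in(0,1)$.

1. If $\eta=\tau$ satisfies (5), return $(\tau,\nabla f(w))$.
2. For $J=2,4,8,\dots$, as long as $2J-1\le b$:
   - Set $z_0=v_0=w$ and $A_j=j(j+1)/2$. For $j=1,\dots,J$ compute
   $$y_j=\frac{A_{j-1}z_{j-1}+jv_{j-1}}{A_j},\qquad v_j=w-\frac{2\tau}{A_j+A_J}\sum_{l=1}^jl\,\nabla f(y_l),\qquad z_j=\frac{A_{j-1}z_{j-1}+jv_j}{A_j}.$$
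   - Let $\ell_j$ be the tangent of $f$ at $y_j$, and let $\ell=A_J^{-1}\sum_jj\,\ell_j$.
   - If (6) holds with $\eta=\tau$ and $z=z_J$, return $(\tau,\nabla\ell)$.
3. Backtrack from $\tau$ by factors $\beta$ until (5) holds, and return $(\eta,\nabla f(w))$.

### 3.2. The outer iteration

We allow two sampling rules. Each comes with weights $\omega_i^k$ bounded by a constant $W\geq1$.

- **Adaptive sampling.** The distribution $p^k$ is any function of the past with $p_i^k\ge1/(Wn)$, and $\omega_i^k=1/(np_i^k)$. This includes (4), with $W=1/(1-\bar\alpha)$, and uniform sampling, with $W=1$.
- **Sampling without replacement.** The distribution $p^k$ is uniform on the unused indices, $\omega_i^k=W=1$, and $N\le n/2$.

**Algorithm 2** SGD-AIS with at most $b$ gradients per draw

**Require:** $w_0$; $N$; $\mu$; an integer $k_0\ge64W$; the parameters of Algorithm 1.

For $k=0,\dots,N-1$:

1. Draw $i_k\sim p^k$ and set $h_k=16/(\mu(k+k_0))$.
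2. Obtain $(\eta_k,g_k)$ from Algorithm 1, applied to $f_{i_k}$ at $w_k$ with $\tau=h_k\omega_{i_k}^k$.
3. Set $w_{k+1}=w_k-\eta_kg_k$ and update the sampling rule.

For $b=1$ and the rule (4), this is Algorithm 2 of [5] with $\eta_{\max}$ replaced by $h_k$.

## 4. Convergence results

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex.

**Assumption 2.** Every $f_i$ is $L_i$-smooth, and $\frac1n\sum_iL_i\le L$.

**Assumption 3.** The gradients $g_i^\star=\nabla f_i(w^\star)$ satisfy $\frac1n\sum_i\|g_i^\star\|^2\le\sigma^2$.

Assumption 1 is stronger than the strong convexity of $F$ used in [5]. Without it, a single component could carry the whole objective while $\sigma=0$, and no rate independent of $n$ would be possible. We do not assume bounded iterates or bounded gradients.

**Lemma 1.** *Let $f$ be convex and $L_f$-smooth. Then Algorithm 1:*

1. *returns an acceptable pair with $\eta\le\tau$;*
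2. *returns $\eta=\tau$ whenever $\tau L_f\le b^2/128$;*
3. *computes at most $\min\{b,\,1+12\sqrt{\tau L_f}\}$ gradients.*

**Proof.** By the Descent Lemma, (5) holds when $\eta L_f\le0.1$. Since $\gamma\ge3/4$, (5) implies acceptability.

We claim that the trial of length $J$ succeeds if $\tau L_f\le J^2/8$. Put

$$\rho(u)=\frac{\|u-w\|^2}{4\tau},\qquad\Gamma_j=A_J\rho+\sum_{l\le j}l(\ell_l+\rho).$$

The point $v_j$ minimizes $\Gamma_j$. We show by induction that $A_j(f+\rho)(z_j)\le\Gamma_j(v_j)$, which is trivial for $j=0$. The strong convexity of $\Gamma_{j-1}$, the inequality $f\ge\ell_j$ and the convexity of $\ell_j+\rho$ give

$$\begin{aligned}\Gamma_j(v_j)&\ge A_{j-1}(f+\rho)(z_{j-1})+j(\ell_j+\rho)(v_j)+\frac{A_J}{4\tau}\|v_j-v_{j-1}\|^2\\&\ge A_j\Big[(\ell_j+\rho)(z_j)+\frac{A_JA_j}{4\tau j^2}\|z_j-y_j\|^2\Big].\end{aligned}$$

The last coefficient is at least $J^2/(16\tau)\ge L_f/2$, so the bracket is at least $(f+\rho)(z_j)$. This completes the induction. Finally,

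$$\Gamma_J(v_J)/A_J=\min(\ell+2\rho)=\ell(w)-\frac\tau2\|\nabla\ell\|^2,$$

which proves the claim. Statement 1 follows.

For statement 2, step 1 succeeds if $b\le2$. If $3\le b<\infty$, the largest permitted $J$ exceeds $b/4$, and the claim applies. If $b=\infty$, some trial succeeds.

For statement 3, the count is $1$ if $\tau L_f\le0.1$. Otherwise it is $2J-1\le b$ for some $J\le\max\{2,2\sqrt{8\tau L_f}\}$, and hence at most $12\sqrt{\tau L_f}$. □

The next estimate involves no smoothness constant.

**Lemma 2.** *Let $(\eta,g)$ be acceptable for $f_i$ at $w$, with $\eta\mu\le1/4$. Under Assumption 1,*

$$\|w-\eta g-w^\star\|^2\le\Big(1-\frac{\eta\mu}2\Big)\|w-w^\star\|^2-2\eta\langle g_i^\star,w-w^\star\rangle+4\eta^2\|g_i^\star\|^2.\tag{7}$$

**Proof.** Write $r=\|w-w^\star\|$ and $D=\|z-w\|$. By (6) and $\ell\le f_i$,

$$\|w-\eta g-w^\star\|^2=r^2-2\eta\big(\ell(w)-\ell(w^\star)\big)+\eta^2\|g\|^2\le r^2-2\eta\big(f_i(z)-f_i(w^\star)\big)-\frac{D^2}2.$$

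Strong convexity and $\|z-w^\star\|^2\ge r^2/2-D^2$ yield

$$f_i(z)-f_i(w^\star)\ge\langle g_i^\star,w-w^\star\rangle-\|g_i^\star\|D+\frac\mu2\Big(\frac{r^2}2-D^2\Big).$$

After substitution, the terms in $D$ total at most $2\eta\|g_i^\star\|D-D^2/4\le4\eta^2\|g_i^\star\|^2$. □

**Theorem 1.** *Under Assumptions 1–3, run Algorithm 2 with either sampling rule. Let*

$$k_1=k_0+\Big\lceil\frac{2^{13}W\kappa}{b^2}\Big\rceil,\qquad\vartheta=\min\Big\{1,\frac{k_1}{N+k_0}\Big\}.$$

*Then*

$$\mathbb E\|w_N-w^\star\|^2\le544\,\vartheta\,\frac{\sigma^2}{\mu^2}+\vartheta^2\Big(\|w_0-w^\star\|^2+100\frac{\sigma^2}{\mu^2}\log\frac{k_1}{k_0}\Big).\tag{8}$$

*The expected number of gradients is at most $N+136\sqrt{\kappa N}$.*

**Proof.** Fix $k$ and write $t=k+k_0$, $h=h_k$ and $e_t=\mathbb E\|w_k-w^\star\|^2$. Let $\mathbb E_k$ denote expectation given the past. Put $u_i=p_i^k\omega_i^k$ and $\bar g=\sum_iu_ig_i^\star$. Under both rules,

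$$\sum_iu_i=1,\qquad u_i\le\frac2n,\qquad\mathbb E\|\bar g\|^2\le\frac{\sigma^2}{k+1}\le\frac{k_1\sigma^2}t.\tag{9}$$

Indeed, adaptive sampling gives $u_i=1/n$ and $\bar g=0$. Without replacement, $\bar g$ is the mean of a uniformly random subset of $n-k\ge k+1$ of the centered vectors $g_i^\star$. Also, $k_0\ge64W$ ensures $\eta_k\mu\le1/4$, so Lemma 2 applies.

*Initial phase.* Maximizing the increment in (7) over $\|w-w^\star\|$ shows that one step increases the squared distance by at most $3\eta_k\|g_{i_k}^\star\|^2/\mu$. By (9), this has expectation at most $96\sigma^2/(\mu^2t)$. Since $k_0\ge64$, summing gives

$$e_t\le\|w_0-w^\star\|^2+100\frac{\sigma^2}{\mu^2}\log\frac{k_1}{k_0}\qquad(t\le k_1).$$

*Main phase.* Let $t\ge k_1$. Let $S$ be the set of indices on which Algorithm 1 would shorten the step, and let $q=\sum_{i\in S}u_i$. By Lemma 1, each $i\in S$ has $L_i>b^2/(128hW)$. Markov's inequality and (9) give

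$$q\le\frac{256hWL}{b^2}\le\frac{k_1}{2t}\le\frac12.$$

The full weighted step is taken outside $S$. Therefore, using Cauchy–Schwarz on $S$,

$$\mathbb E_k\eta_k\ge\frac h2,\qquad\big\|\mathbb E_k[\eta_kg_{i_k}^\star]\big\|\le hB,\qquad\mathbb E_k\big[\eta_k^2\|g_{i_k}^\star\|^2\big]\le2Wh^2\sigma^2,$$

where $B=\|\bar g\|+\sigma\sqrt{2q}$ satisfies $\mathbb EB^2\le4k_1\sigma^2/t$. Insert these bounds in (7) and use $2hBr\le h\mu r^2/8+8hB^2/\mu$. Since $W\le k_1/64$, we obtain

$$e_{t+1}\le\Big(1-\frac2t\Big)e_t+\frac{544\,k_1\sigma^2}{\mu^2t^2}.$$

Multiplying by $t(t-1)$ and summing gives

$$(t-1)(t-2)e_t\le(k_1-1)(k_1-2)e_{k_1}+544\,k_1(t-k_1)\frac{\sigma^2}{\mu^2}.$$

Thus $e_t\le(k_1/t)^2e_{k_1}+544(k_1/t)\sigma^2/\mu^2$, which proves (8).

*Cost.* By Lemma 1, Jensen's inequality and (9), iteration $k$ uses on average at most $1+12\sqrt{2hL}\le1+68\sqrt{\kappa/t}$ gradients. Summing over $k$ finishes the proof. □

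Two consequences deserve mention.

- *No Lipschitz constant is needed.* Take $k_0=\lceil64W\rceil$ and suppose $\|w_0-w^\star\|\le\sigma/\mu$. The first term of (8) dominates once $N\ge k_1\log k_1$.
- *The method of [5].* For $b=1$, letting $\eta_{\max}$ decrease as $h_k$ gives convergence to the exact solution. The leading term is $O(W\kappa\sigma^2/(\mu^2N))$, and $\max_iL_i$ does not appear.

## 5. Lower bounds

### 5.1. Methods and comparison measures

A *value call* returns $f_i(w)$, and a *gradient call* also returns $\nabla f_i(w)$. A method chooses its calls adaptively, may use randomness, and outputs an arbitrary point $\hat w$. Its total number of calls is bounded by some $Q$, which may depend on every parameter except the dimension.

An *$(N,b)$-method* calls at most $N$ distinct components and makes at most $b$ gradient calls on each. Calls to different components may be interleaved. Mini-batches and later visits prompted by a table are therefore covered.

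Throughout this section, the problems satisfy Assumptions 1 and 3 together with $w_0=0$ and $\|w^\star\|\le\sigma/\mu$. This radius is natural, because the minimizer of a random component lies within root-mean-square distance $\sigma/\mu$ of $w^\star$. The symbol $\asymp$ means equality up to absolute constants.

### 5.2. Hard problems

The construction uses known tools: smoothed maxima of affine functions [18], random rotations [14], a radial term that neutralizes distant queries [19], and informative samples that occur rarely [20]. Here, each component hides a common direction $\theta$ behind its own sequence of noisy copies of $\theta$.

Choose numbers $s_i\ge0$, integers $m_i\ge0$, a number $\nu\ge1$ and, whenever $s_i>0$, a number $\nu_i\in(0,\nu]$, such that

$$\frac1n\sum_is_i=1,\qquad s_i\nu_i^2\le n.\tag{10}$$

Let $\theta$ and all the vectors $\xi_{i,l}$ below be orthonormal, and let $E$ be their span. For $s_i>0$ define

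$$c_i=\theta+\nu_i\xi_{i,0},\qquad a_{i,l}=\theta+\nu\xi_{i,l}\quad(1\le l\le m_i).$$

The *information* of $c_i$ is $\nu_i^{-2}$, and that of $a_{i,l}$ is $\nu^{-2}$.

If $m_i=0$, let $\psi_i(y)=-\langle c_i,y\rangle$. Otherwise let

$$\phi_i(y)=\max\Big\{-\langle c_i,y\rangle,\ \ \max_{1\le l\le m_i}\Big[2-\frac l{m_i}-5\langle a_{i,l},y\rangle\Big],\ \ 20\nu(\|y\|-2)\Big\},$$

and let $\psi_i$ be the Moreau envelope

$$\psi_i(y)=\min_v\Big\{\phi_i(v)+\frac{\lambda_i}2\|v-y\|^2\Big\},\qquad\lambda_i=3200\,\nu^2m_i.$$

Set $f_i(y)=\frac12\|y\|^2+s_i\psi_i(y)$, with the last term absent if $s_i=0$.

Every piece of $\phi_i$ is $20\nu$-Lipschitz, so the minimizing $v$ lies within $20\nu/\lambda_i$ of $y$. Over this distance, the difference of two pieces changes by at most $1/(4m_i)$. We obtain the following.

**Property 1.** Deleting pieces whose value at $y$ is below $\phi_i(y)-1/(4m_i)$ does not change $\psi_i$ near $y$.

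**Lemma 3.** *Each $f_i$ is $1$-strongly convex and $(1+3200s_i\nu^2m_i)$-smooth. The minimizer of their mean is $y^\star=\frac1n\sum_is_ic_i$, and*

$$\langle y^\star,\theta\rangle=1,\qquad\|y^\star\|^2\le2,\qquad\frac1n\sum_i\|\nabla f_i(y^\star)\|^2\le V:=\frac1n\sum_is_i^2(1+\nu_i^2).$$

**Proof.** The Moreau envelope is convex and $\lambda_i$-smooth. From (10) we get $\langle y^\star,\theta\rangle=\langle y^\star,a_{i,l}\rangle=1$, $\|y^\star\|^2\le2$ and $\langle c_i,y^\star\rangle\le2$.

At $y^\star$, the first piece of $\phi_i$ is thus at least $-2$, and all the others are at most $-3$. Property 1 gives $\nabla f_i(y^\star)=y^\star-s_ic_i$. These vectors have mean zero, and their mean square is at most $\frac1n\sum_is_i^2\|c_i\|^2=V$. □

Replacing $f_i(y)$ by $\mu r^2f_i(y/r)$ multiplies curvatures by $\mu$, distances by $r$, and $V$ by $\mu^2r^2$.

For $s_i>0$, we say that the $l$-th gradient call on component $i$ *releases* $a_{i,l}$ if $l\le m_i$, and releases $c_i$ if $l=m_i+1$. No other call releases anything.

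**Lemma 4.** *Run any method on the functions $f_i(O^\top\cdot)$, where $O$ is a uniformly random orthogonal matrix. If $d$ is large enough, then with probability at least $0.95$ one of the following holds:*

- *the total released information exceeds $1/2000$;*
- $\|\hat w-Oy^\star\|^2\ge3/4$.

**Proof.** Fix the random seed of the method, and treat its output as a last value call.

*An auxiliary run.* At a call $(i,w)$, expose $y=O^\top w$. If the call releases a vector $a$, expose $Oa$ as well. Let $Y$ be the span of all the points $y$ and all the released vectors so far, so that $O$ is known on $Y$. Answer with $f_i(y)$ and, for a gradient call, with $OP_Y\nabla f_i(y)$. Here $P_Y$ is the orthogonal projection onto $Y$.

These answers depend only on exposed quantities. Given the past, $O$ is therefore uniform among the orthogonal matrices with the exposed restriction to $Y$. Whenever a query point enlarges $Y$, it does so by a unit vector that is uniform on the sphere of $Y^\perp$. The resulting vectors $u_1,u_2,\dots$ are orthonormal, and

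$$\mathbb E\sum_j\|P_Eu_j\|^2\le\frac{(Q+1)\dim E}{d-2Q}.$$

Put $\delta=1/(240\nu(1+\max_im_i))$. For large $d$, we have $\sum_j\|P_Eu_j\|^2\le\delta^2$ with probability at least $0.95$. We work on this event.

*Location of the queries.* Consider a query $y$ made while the released information is at most $1/2000$. Write $y=y'+y''$, where $y'$ is a combination of previously released vectors and $y''$ is a combination of the $u_j$. Since $y'\in E$, we have $\|y\|\ge\sqrt{1-\delta^2}\,\|y''\|$. Hence

$$\|P_Ey-y'\|=\|P_Ey''\|\le2\delta\|y\|.$$

Let $x=\langle y',\theta\rangle$. Write $y'=\sum_at_aa$, and let $\nu_a^{-2}$ be the information of $a$. By Cauchy–Schwarz,

$$|x|=\Big|\sum_at_a\Big|\le\Big(\sum_a\nu_a^{-2}\Big)^{1/2}\Big(\sum_at_a^2\nu_a^2\Big)^{1/2}\le\frac{\|y'\|}{\sqrt{2000}}\le\frac{(1+2\delta)\|y\|}{\sqrt{2000}}.$$

Every unreleased vector $a$ satisfies $\langle a,y'\rangle=x$ and $\|a\|\le\sqrt2\,\nu$. For $\|y\|\le4$ it follows that

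$$|x|\le0.091,\qquad|\langle\theta,y\rangle|\le\frac18,\qquad|\langle a,y\rangle-x|\le\zeta:=\frac1{20(1+\max_im_i)}.\tag{11}$$

*Agreement with the true run.* We show that $P_Y$ does not alter the gradient at such a query. This is clear if $s_i=0$. Otherwise, suppose that the query is the $l$-th gradient call on $f_i$, and first let $l\le m_i$.

If $\|y\|>4$, each affine piece is at most $\nu(2+8\|y\|)$. The radial piece exceeds all of them by at least $6$.

If $\|y\|\le4$, we use (11). Piece $l$ exceeds each piece $l'>l$ by at least $1/m_i-10\zeta$. It exceeds $-\langle c_i,y\rangle$ by at least $1-4|x|-6\zeta$. Both margins are larger than $1/(4m_i)$.

In either case, Property 1 shows that $f_i$ agrees near $y$ with a function built only from the norm and $a_{i,1},\dots,a_{i,l}$. That function is invariant under the reflection across $Y$, so its gradient at $y\in Y$ lies in $Y$.

If $l>m_i$, all the vectors of $f_i$ lie in $Y$, and the same symmetry applies to $f_i$ itself.

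By induction, the true and auxiliary runs agree until the information exceeds $1/2000$. If it never does, let $\hat y=O^\top\hat w$. Either $\|\hat y\|>4$, or $\langle\theta,\hat y\rangle\le1/8$ by (11). By Lemma 3, $\|\hat y-y^\star\|\ge7/8$ in both cases. □

### 5.3. A limited number of gradients per example

By Lemma 1, at iteration $N$ Algorithm 2 shortens its step only on components with $L_i$ of order $\mu Nb^2$ or more. The next result shows that components this stiff cause an error for every method.

**Proposition 1.** *Let $C_0=3200\cdot8000$ and $b<\infty$. Let $1/(2N)\le q\le1$, with $qn$ an integer. For every $(N,b)$-method there is a problem on which*

$$\mathbb E\|\hat w-w^\star\|^2\ge\frac{q\sigma^2}{4\mu^2}.$$

*In this problem, $qn$ components are $\mu(1+C_0Nb^2)$-smooth and the others are $\mu$-smooth.*

**Proof.** Give $qn$ components the parameters $s_i=1/q$, $m_i=b$ and $\nu_i=1$, and set $s_i=0$ for the others. Take $\nu^2=8000\,qNb$. Then (10) holds, $V=2/q$, and Lemma 3 gives the stated smoothness.

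Permute the components at random. Given $O$, each newly called index carries a uniformly random unused component. The expected number of called components with $s_i>0$ is therefore at most $qN$. With probability at least $3/4$, this number is at most $4qN$.

No $c_i$ is ever released, so on this event the information is at most $4qNb/\nu^2=1/2000$. By Lemma 4, the squared error is at least $3/4$ with probability at least $2/3$. Rescale with $r^2=q\sigma^2/(2\mu^2)$. By averaging, some fixed rotation and permutation give the result. □

We can now answer the question of the introduction.

**Theorem 2.** *Let $n\ge2$, $\kappa\ge4$ and $1\le N\le n$. Suppose that $N\le n/2$ or $b^2\le\kappa/(2C_0)$. Then*

$$\inf_{(N,b)\text{-methods}}\ \sup\ \mathbb E\|\hat w-w^\star\|^2\asymp\frac{\sigma^2}{\mu^2}\min\Big\{1,\frac{1+\kappa/b^2}N\Big\},$$

*where the supremum runs over all dimensions and all problems that also satisfy Assumption 2. If $N\le n/2$, the minimax value of $\mathbb E[F(\hat w)-F(w^\star)]$ is of the order of $L$ times the right-hand side.*

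**Proof.** *Upper bounds.* Run Algorithm 2 without replacement for $\min\{N,\lfloor n/2\rfloor\}$ iterations, with $k_0=64+\lceil2^{13}\kappa/b^2\rceil$. Since $L_i\le nL$, its number of calls is bounded independently of $d$, so it is an $(N,b)$-method. We have $k_1\le2k_0$, and (8) gives the bound on the distance. The bound on the gap follows from the $L$-smoothness of $F$.

*Lower bound for the distance.* This part needs only $\kappa\ge2$. Put $q_0=\min\{1,\kappa/(2C_0Nb^2)\}$.

If $q_0\ge1/N$, apply Proposition 1 with $q=\lfloor nq_0\rfloor/n\ge q_0/2$. The mean smoothness is at most $\mu(1+\kappa/2)\le L$, and $q_0\sigma^2/\mu^2$ has the required order.

If $q_0<1/N$, then $\kappa/b^2<2C_0$, so $N\le n/2$. The classical statistical bound now suffices. Draw $P$ uniformly from $[0,1]$ and, given $P$, independent signs $\chi_i$ equal to $+1$ with probability $P$. On $\mathbb R$, let

$$f_i(w)=\frac\mu2w^2-\sigma\chi_iw,\qquad\text{so that}\qquad w^\star=\frac\sigma{\mu n}\sum_i\chi_i.$$

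Given $N\le n/2$ of the signs, the conditional variance of $\frac1n\sum_i\chi_i$ is at least the posterior variance of $P$. The latter has mean $1/(6(N+2))$.

*Lower bound for the gap.* Take a problem that is hard for the distance and has mean smoothness at most $L/2$. Add $\frac{nL}4\|w-w^\star\|^2$ to one uniformly random component. The minimizer and the vectors $g_i^\star$ do not change. The mean smoothness is at most $L$, and the gap is now at least $\frac L4\|w-w^\star\|^2$.

Given the original run, the modified component is not among those called with probability at least $1/2$. In that case the run is unchanged. The expected gap is thus at least $L/8$ times the original expected squared error. □

We comment on three aspects of this result.

- *One gradient per example.* For $b=1$ and $N\ge\kappa$, the optimal error is of order $\kappa\sigma^2/(\mu^2N)$. Armijo backtracking attains it, and a more accurate line-search cannot improve it.
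- *Uneven effort.* The error $O(\sigma^2/(\mu^2N))$ requires the freedom to compute about $\sqrt\kappa$ gradients of a single example. For $N\ge\kappa$, Theorem 1 shows that $O(1)$ gradients per example suffice on average.
- *Several epochs.* With $N=n$ and $b^2\le\kappa/(2C_0)$, the lower bound covers every method that makes $b$ passes over the data. This includes accelerated and variance-reduced methods.

### 5.4. The total number of gradients

We now drop the limits $N$ and $b$, and fix constants $L_1,\dots,L_n\ge\mu$. Let $\Lambda_\varepsilon$ be the $\lceil\varepsilon n\rceil$-th largest of them, and define

$$T^\star(\varepsilon)=\frac1\varepsilon+\frac1n\sum_{i=1}^n\sqrt{\frac{\min\{L_i,\Lambda_\varepsilon\}}{\mu\varepsilon}}\ \le\ \frac1\varepsilon+\sqrt{\frac\kappa\varepsilon}.$$

Means of $\sqrt{L_i}$ are familiar from accelerated methods with known constants [21]. For equal, known $L_i$, the upper bound below follows up to logarithms from the approach of [13].

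**Theorem 3.** *Let $1/n\le\varepsilon\le1/10$, and consider problems in which each $f_i$ is $L_i$-smooth.*

1. *Run Algorithm 2 with uniform sampling, $b=\infty$, $k_0=64$ and $N=\lceil1/(10\varepsilon)\rceil$. With probability at least $2/3$, it makes $O(T^\star(\varepsilon))$ calls and has squared error $O(\varepsilon\sigma^2/\mu^2)$.*
2. *Suppose that a method makes at most $10^{-6}T^\star(\varepsilon)$ gradient calls. Then, on some problem, its squared error is at least $\varepsilon\sigma^2/(4\mu^2)$ with probability at least $0.9$. This holds even if the method knows every $L_i$.*

**Proof.** Put $x_i=\sqrt{\varepsilon\min\{L_i,\Lambda_\varepsilon\}/\mu}$, and let $\bar x$ be the mean of the $x_i$. Then $T^\star=(1+\bar x)/\varepsilon$. At least $\varepsilon n$ of the $x_i$ equal their maximum, so $\max_ix_i\le\bar x/\varepsilon$.

*Part 1.* Here $k_1=k_0$, so (8) bounds the expected squared error by $O(\varepsilon\sigma^2/\mu^2)$. An index with $L_i>\Lambda_\varepsilon$ is drawn with probability at most $N\varepsilon\le1/5$. If none is drawn, Lemma 1 bounds the number of gradients by

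$$\sum_{k<N}\Big(1+\frac{48\,x_{i_k}}{\sqrt{\varepsilon(k+64)}}\Big).$$

This sum has expectation at most $N+96\,\bar x\sqrt{N/\varepsilon}=O(T^\star)$. Step 3 of Algorithm 1 is never reached, so value calls do not outnumber gradient calls. Two applications of Markov's inequality, each with failure probability $1/20$, prove the claim.

*Part 2.* Let $T\le10^{-6}T^\star$ be the number of gradient calls.

If $\bar x\le200$, take $s_i=1$, $m_i=0$ and $\nu_i^2=\nu^2=1/\varepsilon$. Then (10) holds and $V\le2/\varepsilon$. The released information is at most $\varepsilon T<1/2000$.

If $\bar x>200$, take $m_i=\lfloor x_i/100\rfloor$. The mean $\bar m$ of the $m_i$ is at least $\bar x/200$. Set

$$s_i=\frac{m_i}{\bar m},\qquad\nu^2=\frac{\bar m}\varepsilon,\qquad\nu_i^2=\frac{\nu^2}{m_i}\quad(m_i\ge1).$$

Then $s_i\nu_i^2=1/\varepsilon\le n$, so (10) holds, and $V\le\max_is_i+1/\varepsilon\le3/\varepsilon$. When $m_i\ge1$, the smoothness constant in Lemma 3 is

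$$1+\frac{3200\,m_i^2}\varepsilon\le1+0.32\frac{L_i}\mu\le\frac{L_i}\mu.$$

The vector $c_i$ has information $m_i/\nu^2$, and it is released only after $m_i$ earlier gradient calls on $f_i$. The total information is therefore at most

$$\frac{2T}{\nu^2}\le\frac{400\,\varepsilon T}{\bar x}<\frac1{2000}.$$

In both cases, apply Lemma 4, rescale with $r^2=\varepsilon\sigma^2/(3\mu^2)$, and fix a rotation by averaging. □

## 6. Conclusions

Backtracking underweights the stiff components of a finite sum. Under a bound on the mean smoothness this costs a factor $\kappa$, and in the worst case no method with one gradient per example does better. Allowing $b$ gradients reduces the factor to $1+\kappa/b^2$. With no cap, and for accuracies $\varepsilon\ge1/n$, a line-search that keeps the requested step-size is minimax optimal even among methods that know every Lipschitz constant.

These are worst-case results, and we report no experiments. The absolute constants are not optimized, the algorithm needs $\mu$, and the dimension of the hard problems grows with the number of calls. Theorem 3 is tight for each list of smoothness constants, up to constant factors in cost and accuracy, whereas Theorem 2 is tight over all lists with a given mean. The exact trade-off between $N$ and $b$ for an individual list remains open.
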